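\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,microtype}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\clip}{\operatorname{clip}_2}

\title{Flow Matching under Noisy Latent Structure:\\
A Short Proof by Moment Matching and Repeated Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow Matching (FM) generates samples by integrating a velocity field fitted by
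least squares. For a target obtained by adding Gaussian noise to a
$\beta$-H\"older image of a $d$-dimensional cube, Hao and Ji proved that
empirical risk minimization over a Lipschitz-constrained ReLU class has squared
velocity error $n^{-2\beta/(2\beta+d)}$, up to explicit factors. We give a short,
self-contained proof of their theorem, including its dependence on the ambient
dimension, the H\"older radius, the noise level and the confidence level.
Matching a fixed number of moments on each latent cell replaces the target by a
finite Gaussian mixture. The posterior mean of that mixture is approximated by
repeatedly squaring and normalizing one vector, and a single emulation lemma
turns this recursion into a ReLU network with the required Lipschitz constant.
An exponential-moment bound and a union bound finish the proof.
\end{abstract}

\section{Introduction}

Flow Matching (FM) regresses a velocity field on interpolations between noise
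and data, and samples by following the fitted field
\citep{lipman,albergo,liu}. A statistical guarantee for it has to control two
things: the error of the fitted field, and the spatial Lipschitz constant
through which that error reaches the generated law \citep{benton}.

\citet{haoji} obtained both for the noisy latent-generator model
\[
 X_1=g^*(U)+\sigma\xi,\qquad U\sim\operatorname{Unif}([0,1]^d),\qquad
 \xi\sim\mathcal N(0,I_D),
\]
which \citet{yakovlev} had studied for score matching. Their main result
(Theorem~4.5 there) is a high-probability velocity bound of order
$n^{-2\beta/(2\beta+d)}$. It rests on an approximation theorem (Theorem~3.1)
and implies a Wasserstein bound (Theorem~5.2).

Most of their proof is a network construction. The generator is replaced by
local Taylor polynomials, and each resulting cell integral is approximated by a
network. The sums are then divided by a denominator that can be exponentially
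small. To control derivatives, the network is built a second time from
holomorphic approximations and dyadic division, and is cut off outside a moving
tube. The statistical step uses truncation and a Bernstein inequality for
unbounded variables.

We prove the same three theorems without these devices. The main change is to
discretize the \emph{law} of $g^*(U)$, so that the network has no integrals to
compute.

\subsection{Main Contributions}

The theorems are due to Hao and Ji. Our contribution is the proof, which has
three parts.
\begin{itemize}
\item \textbf{Reduction to a finite mixture.}
Carath\'eodory's theorem matches the moments of degree less than
$\lceil2\beta\rceil$ on each cell. Smoothness of $g^*$ is used only to bound the
diameter of the image of a cell.
\item \textbf{One construction for values and derivatives.}
The posterior weights are computed by iterating
$y\mapsto(y_j^2/\sum_l y_l^2)_j$. With $M$ atoms, every normalizing sum is at
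least $1/(4M)$, however small the density or the mixture weights may be.
\item \textbf{Estimation by a Chernoff bound.}
The regression noise is conditionally sub-Gaussian. This bounds the exponential
moments of the excess loss directly, with no truncation.
\end{itemize}
Besides textbook facts, the proof of the main theorem quotes only Yarotsky's
formula for the piecewise linear interpolant of $u^2$.

\subsection{Other Related Work}

\paragraph{Finite Gaussian mixtures.}
Discretizing a mixing law by matching moments is a standard step in entropy
bounds \citep{ghosal,zhang}. Our divergence estimate is a multivariate form of
\citet[Lemma~9]{wuyang}, applied cell by cell as in \citet{mawuyang}. To pass
from divergence to velocity error we repeat the short calculation behind
Proposition~3.2 of \citet{haoji}, which is a form of the mismatched-estimation
identity of \citet{verdu}.

\section{Problem Setup and Preliminaries}

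\subsection{Notation and conventions}

The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_\infty$ is the maximum norm, and
$u_+=u\vee0$. Constants hidden in $\lesssim$ and $O(\cdot)$ are universal unless
a subscript lists their arguments. A map belongs to
$\mathcal H^\beta([0,1]^d,\R^D,H)$ if, for each coordinate, the partial
derivatives of orders $1,\dots,\lfloor\beta\rfloor$ are bounded by $H$, and those
of order $\lfloor\beta\rfloor$ change by at most
$H\|u-u'\|_\infty^{\beta-\lfloor\beta\rfloor}$ between any two points $u\ne u'$.

\subsection{Noisy latent Flow Matching}

\paragraph{Target model and interpolation.}
Let $U\sim\operatorname{Unif}([0,1]^d)$ and $\xi,X_0\sim\mathcal N(0,I_D)$ be
independent. Throughout, $0<\sigma<1$ and
\begin{equation}\label{eq:model}
\begin{gathered}
 g^*\in\mathcal H^\beta([0,1]^d,\R^D,H),\qquad \sup_u\|g^*(u)\|\le1,\\
 G=g^*(U),\qquad X_1=G+\sigma\xi,\qquad X_t=(1-t)X_0+tX_1 .
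\end{gathered}
\end{equation}
Write $\mu$ for the law of $G$ and $\pi_t$ for the law of $X_t$. The coefficients
\[
 q_t=(1-t)^2+\sigma^2t^2,\qquad a_t=\frac{t\sigma^2-(1-t)}{q_t},\qquad
 b_t=\frac{1-t}{q_t}
\]
satisfy, on $[0,1]$,
\begin{equation}\label{eq:coef}
 \frac{\sigma^2}2\le q_t\le1,\qquad \frac{t^2}{q_t}\le\frac1{\sigma^2},\qquad
 a_t^2\vee b_t^2\le\frac1{q_t},\qquad \int_0^1\frac{dt}{q_t}=\frac\pi{2\sigma}.
\end{equation}

\paragraph{Population objective.}
The field to be learned is $v^*(x,t)=\E[X_1-X_0\mid X_t=x]$, and the error of a
candidate $v$ is
\[
 \cE(v)=\int_0^1\E\|v(X_t,t)-v^*(X_t,t)\|^2\,dt .
\]

\paragraph{Posterior representation.}
Let $\nu$ be any probability measure on the closed unit ball. Denote by
$p_t^\nu$ and $v^\nu$ the density of $X_t$ and the population velocity when $G$
has law $\nu$, so that $v^*=v^\mu$. For a bounded measurable $h$, put
\[
 \mathsf M_\nu(h)=\frac{\int z\,e^{h(z)}\,d\nu(z)}{\int e^{h(z)}\,d\nu(z)},\qquad
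 h_{x,t}(z)=\frac{t\langle x,z\rangle-t^2\|z\|^2/2}{q_t},\qquad
 m_t^\nu(x)=\mathsf M_\nu(h_{x,t}).
\]

\begin{lemma}[Population identities]\label{lem:pop}
Let $G\sim\nu$.
\begin{enumerate}
\item[(i)] $X_1-X_0=a_tX_t+b_tG+\zeta_t$, where
$\zeta_t\sim\mathcal N(0,\sigma^2q_t^{-1}I_D)$ is independent of $(G,X_t)$.
Moreover, $\E[G\mid X_t]=m_t^\nu(X_t)$ and $v^\nu(x,t)=a_tx+b_tm_t^\nu(x)$.
\item[(ii)] $\|\mathsf M_\nu(h)\|\le1$ and
$\|\mathsf M_\nu(h)-\mathsf M_\nu(h')\|\le\|h-h'\|_{L^\infty(\nu)}$.
\item[(iii)] $\nabla\log p_t^\nu(x)=(tm_t^\nu(x)-x)/q_t$ and
$\partial_tp_t^\nu+\nabla\cdot(p_t^\nu v^\nu)=0$.
\end{enumerate}
\end{lemma}
These standard facts are proved in Appendix~\ref{app:pop}.

\subsection{Neural network class}

The class $\NN(L,W,S,B)$, with $B\ge1$, consists of compositions of $L$ affine
maps separated by the coordinatewise activation $u\mapsto u_+$. All layers,
including input and output, have width at most $W$. At most $S$ weights and
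biases are nonzero, and each has magnitude at most $B$. Since $u=u_+-(-u)_+$,
carrying a scalar through a layer costs $O(1)$ parameters. We use this to
compose networks, to run them in parallel, and to pad them to a given depth.

\section{Neural Approximation of the Population Velocity}\label{sec:approx}

For $f:\R^D\times[0,1]\to\R^D$, let $v_f(x,t)=a_tx+b_t\clip(f(x,t))$, where
$\clip$ projects onto the centered Euclidean ball of radius $2$. Fix a constant
$C\ge2$, which may depend on $(d,\beta)$. The class of \citet{haoji} is
\begin{gather*}
 \cV(L,W,S,B,\gamma_x)=\bigl\{v_f:\ f\in\NN(L,W,S,B),\
 \Lip v_f(\cdot,t)\le\gamma_x(t)\text{ for all }t\in[0,1]\bigr\},\\
 \gamma_x(t)=C\bigl[|a_t|+b_t(1+\sigma^{-1}+t/q_t)\bigr].
\end{gather*}
We consider resolutions $\eps\in(0,1/2]$ such that
\begin{equation}\label{eq:scale}
 H\sqrt D\,\eps^\beta\le\sigma\quad\text{if }\beta\le1,\qquad\qquad
 D(H\vee1)\,\eps\le\sigma^2\quad\text{if }\beta>1 .
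\end{equation}
Their scale conditions imply \eqref{eq:scale}: they require both
$H\sqrt D\eps^{\beta\wedge1}/\sigma$ and a quantity larger than
$D(H\vee1)\eps/\sigma^2$ to be below a small constant. Set
\[
 \Lambda_\eps=\log\frac{2D}{\sigma\eps},\qquad
 \Gamma_\eps=1+D+\log(1/\eps)+\log(H\vee e)+\log(1/\sigma).
\]

\begin{theorem}[Approximation of the population velocity]\label{thm:approx}
Assume \eqref{eq:model} and \eqref{eq:scale}. There are a universal exponent
$c\ge1$ and parameters $L,W,S,B$, depending only on $(d,\beta,D,\sigma,\eps)$,
with
\[
 L,\ \log B\lesssim_{d,\beta}\Lambda_\eps^c,\qquad
 W,\ S\lesssim_{d,\beta}D^{\lceil2\beta\rceil}\eps^{-d}\Lambda_\eps^c,
\]
such that some $\bar v\in\cV(L,W,S,B,\gamma_x)$ satisfies
\begin{equation}\label{eq:approx}
 \cE(\bar v)\lesssim_{d,\beta}\frac{D(1+H^2)}\sigma\,\eps^{2\beta}.
\end{equation}
Also $\|\gamma_x\|_{L^1(0,1)}\lesssim_{d,\beta}\sigma^{-2}$ and
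$\|\gamma_x\|_{L^\infty(0,1)}\lesssim_{d,\beta}\sigma^{-3}$.
\end{theorem}

The proof occupies Appendix~\ref{app:approx}. Put
$c_{\rm arch}=3c+\lceil2\beta\rceil$. Since $D\vee\Lambda_\eps\le\Gamma_\eps$, we
obtain the bounds $L,\log B\lesssim_{d,\beta}\Gamma_\eps^{c_{\rm arch}}$ and
$W,S\lesssim_{d,\beta}D^2\eps^{-d}\Gamma_\eps^{c_{\rm arch}}$ stated by Hao and
Ji.

\paragraph{Low-dimensional approximation.}
The closest approach we know is that of \citet{mu}. They split a compactly
supported law into pieces of small diameter, expand the Gaussian convolution of
each piece in its ambient moments, and combine the expansions by a softmax. The
observation that high-order accuracy needs no smoothness of the law is already
there. Their argument needs a regularity theory for the masses of the pieces,
and their theorem does not bound the Lipschitz constant of the network. Here
the moments are matched by a positive measure, so the surrogate is itself a
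posterior mean and is automatically Lipschitz. For finite mixtures, \citet{gao}
approximate the score through its softmax form, using both ReLU and
squared-ReLU units.

\paragraph{Spatially regular approximation.}
The squaring network of \citet{yarotsky} is known to approximate first
derivatives as well as values \citep{guehring}, and \citet{telgarsky} used it to
emulate rational functions. Lemma~\ref{lem:circuit} combines these two ideas.
The rational function to which we apply it comes from the classical
scaling-and-squaring method for the exponential, normalized after each squaring.

\paragraph{Proof sketch.}
Cutting the latent cube into $O_{d,\beta}(\eps^{-d})$ cells writes $\mu$ as an
average of measures of small diameter. Each of them can be replaced by a few
atoms.

\begin{proposition}[Reduction to a finite mixture]\label{prop:mixture}
Suppose $\mu=N^{-1}\sum_{i=1}^N\mu_i$, where each $\mu_i$ is a probability
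measure whose support has diameter at most $\rho\le\sigma$. For every integer
$k\ge1$, there is a probability measure $\nu$, supported on at most
$N(D+1)^{k-1}$ points of the unit ball, such that
\[
 \cE(v^\nu)\le6\pi\sigma\,(\rho/\sigma)^{2k}.
\]
\end{proposition}

For $\nu=\sum_jw_j\delta_{z_j}$, the posterior weights are proportional to
$w_je^{h_j}$, where $h_j=h_{x,t}(z_j)$. We replace $e^{h_j}$ by $(1+h_j/Q)^Q$ with
$Q=2^J$. The new weights arise from the vector $(w_j^{1/Q}(1+h_j/Q))_j$ by $J$
rounds of squaring and normalizing. Emulating these rounds gives the following.

\begin{proposition}[Realization of a finite posterior mean]\label{prop:net}
Let $\nu$ be supported on at most $M$ points of the unit ball. Let $R\ge1$,
$\eta\in(0,1)$ and $\Theta=\log(3MDR/(\sigma\eta))$. For a universal $c\ge1$,
there is $f\in\NN(L,W,S,B)$ with $L,\log B\lesssim\Theta^c$ and
$W,S\lesssim MD\Theta^c$ such that, for every $t\in[0,1]$,
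\[
 \sup_{\|x\|_\infty\le R}\|f(x,t)-m_t^\nu(x)\|\le\eta,\qquad
 \Lip f(\cdot,t)\le1+2t/q_t\ \text{ on all of }\R^D .
\]
\end{proposition}

Theorem~\ref{thm:approx} follows by taking $k=\lceil2\beta\rceil$ and
$\eta=\eps^\beta$.

\section{Generalization}\label{sec:gen}

\paragraph{Empirical evaluation.}
Let $X_{1,1},\dots,X_{1,n}$ be independent draws from $\pi_1$. Write $P_n$ for
their empirical mean and $P$ for the mean under $\pi_1$. The loss and the
estimator are those of \citet{haoji}:
\[
 \ell(x_1,v)=\int_0^1\E\bigl\|x_1-X_0-v((1-t)X_0+tx_1,t)\bigr\|^2dt,\qquad
 \widehat v\in\operatorname*{arg\,min}_{v\in\cV(L,W,S,B,\gamma_x)}P_n\ell(\cdot,v).
\]
A minimizer exists because the loss is continuous on the compact set of
admissible parameters. Our bounds hold for all minimizers simultaneously.

\subsection{Exponential Moments of the Excess Loss}

Put $\Delta_v=\ell(\cdot,v)-\ell(\cdot,v^*)$. Hao and Ji bound $P\Delta_v^2$ by
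applying Jensen's inequality in $(t,X_0)$ and conditioning on $X_t$. We apply
the same two steps to an exponential. The result is an instance of the central
condition for fast rates \citep[see][]{vanerven}.

\begin{lemma}[Exponential moments]\label{lem:mgf}
Let $f$ be measurable, $v=v_f$ and $\lambda=\sigma^2/32$. Then
\[
 P\Delta_v=\cE(v),\qquad Pe^{-\lambda\Delta_v}\le e^{-\lambda\cE(v)/2},\qquad
 Pe^{\lambda\Delta_v}\le e^{2\lambda\cE(v)}.
\]
\end{lemma}

\subsection{Covering and Generalization}

Rounding the network parameters, as in the usual entropy bound
\citep{schmidthieber}, leaves finitely many fields to which the lemma is applied.

\begin{proposition}[Oracle inequality]\label{prop:oracle}
Fix any $L,W,S,B$, any $\bar v\in\cV(L,W,S,B,\gamma_x)$ and any $\delta\in(0,1)$.
With probability at least $1-\delta$,
\[
 \cE(\widehat v)\le4\cE(\bar v)+O\!\left(\frac{SL\log(LWBn/\delta)}{\sigma^2n}\right).
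\]
\end{proposition}

\begin{theorem}[Finite-sample velocity learning]\label{thm:main}
Assume \eqref{eq:model}, and suppose that $\eps=n^{-1/(2\beta+d)}\le1/2$
satisfies \eqref{eq:scale}. Take the class given by Theorem~\ref{thm:approx}.
For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
 \cE(\widehat v)\lesssim_{d,\beta}n^{-\frac{2\beta}{2\beta+d}}
 \left[\frac{D(1+H^2)}\sigma+\frac{D^{\lceil2\beta\rceil}}{\sigma^2}
 \bigl(\Lambda_\eps+\log(1/\delta)\bigr)^{3c}\right].
\end{equation}
In particular, on the same event,
\begin{equation}\label{eq:haoji}
\begin{aligned}
 \cE(\widehat v)\lesssim_{d,\beta}n^{-\frac{2\beta}{2\beta+d}}
 \biggl[&\frac{D(1+H^2)}\sigma\\
 &+D^2\bigl[\sigma^{-2}+(\sigma^{-1}+\sqrt D)\log(en)\bigr]
 \bigl[\Gamma_\eps+\log(e/\delta)\bigr]^{c_{\rm arch}}\biggr].
\end{aligned}
\end{equation}
\end{theorem}

Inequality \eqref{eq:haoji} is the conclusion of \citet[Theorem~4.5]{haoji}.

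\paragraph{Proof sketch.}
The two terms of the oracle inequality scale as $\eps^{2\beta}$ and
$\eps^{-d}/n$, and these are equal for the chosen $\eps$. All three statements
of this section are proved in Appendix~\ref{app:gen}.

\section{Distributional Convergence of the Learned Flow}

Let $\dot Z_t=v^*(Z_t,t)$ and $\dot{\widehat Z}_t=\widehat v(\widehat Z_t,t)$,
with $Z_0=\widehat Z_0\sim\pi_0$ independent of the sample. Let $\widehat\pi_1$
be the law of $\widehat Z_1$ given the sample.

\begin{theorem}[Continuous-flow Wasserstein convergence]\label{thm:w2}
Both equations have unique solutions on $[0,1]$, and
\[
 W_2^2(\widehat\pi_1,\pi_1)\le\exp\bigl(2\|\gamma_x\|_{L^1(0,1)}\bigr)\,\cE(\widehat v).
\]
On the event of Theorem~\ref{thm:main}, this is a $W_2$ bound with sample-size
factor $n^{-\beta/(2\beta+d)}$.
\end{theorem}

\begin{proof}
We use the usual coupling argument. Both fields are continuous and are
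Lipschitz in $x$ uniformly in $t$, by Lemma~\ref{lem:pop}(ii) for $v^*$ and by
the class constraint for $\widehat v$. So both flows exist and are unique. A
weakly continuous curve of probability measures that solves the continuity
equation for such a field, with $\int_0^1\!\int\|v^*\|\,d\pi_t\,dt<\infty$, is
the image of its initial value under the flow
\citep[Proposition~8.1.8]{ags}. Hence $Z_t\sim\pi_t$ by
Lemma~\ref{lem:pop}(iii). Since
\[
 \|\dot Z_t-\dot{\widehat Z}_t\|\le\|(v^*-\widehat v)(Z_t,t)\|
 +\gamma_x(t)\|Z_t-\widehat Z_t\|,
\]
Gr\"onwall's inequality gives
$\|Z_1-\widehat Z_1\|\le e^{\|\gamma_x\|_{L^1}}\int_0^1\|(v^*-\widehat v)(Z_t,t)\|\,dt$.
Square, apply Cauchy--Schwarz in $t$, and average over $Z_0$.
\end{proof}

\section{Discussion and Conclusion}

The latent structure enters the proof only through a partition of $\mu$ into
few pieces of small diameter. The order $k$ in Proposition~\ref{prop:mixture}
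is free, and we chose it to reproduce the bound of Hao and Ji over their whole
parameter range. If $(D,H,\sigma)$ are fixed and $n\to\infty$, any fixed $k$
gives approximation error $O(\eps^{2k(\beta\wedge1)})$ at network size
$\eps^{-d}$, up to logarithms and constants depending on the fixed parameters.
Proposition~\ref{prop:oracle} then gives the exponent
$2k(\beta\wedge1)/(2k(\beta\wedge1)+d)$, which tends to one as $k$ grows. So
$2\beta/(2\beta+d)$ is not the minimax exponent in that regime. This agrees with
the approximation rates of \citet{mu} and with the analyticity noted by
\citet[Section~4]{yakovlev}.

Other limitations of the original result remain. The loss integrates over
$(t,X_0)$ exactly, optimization error is ignored, and the Wasserstein constant
is exponential in $\sigma^{-2}$.

\appendix

\section{Population Identities}\label{app:pop}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
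(i) We have $1-ta_t=b_t$ and $1+(1-t)a_t=\sigma^2t/q_t$. So the decomposition
holds with $\zeta_t=\sigma q_t^{-1}((1-t)\xi-\sigma tX_0)$. This vector and
$X_t-tG=(1-t)X_0+t\sigma\xi$ are jointly Gaussian, uncorrelated, and jointly
independent of $G$. Their covariances are $\sigma^2q_t^{-1}I_D$ and $q_tI_D$.
Let $\varphi_t$ be the $\mathcal N(0,q_tI_D)$ density. Given $G=z$, the density
of $X_t$ is $\varphi_t(x)e^{h_{x,t}(z)}$, so
\begin{equation}\label{eq:density}
 p_t^\nu(x)=\varphi_t(x)\int e^{h_{x,t}}\,d\nu .
\end{equation}
Bayes' formula now gives $\E[G\mid X_t]=m_t^\nu(X_t)$, and the formula for
$v^\nu$ follows.

(ii) The vector $\mathsf M_\nu(h)$ is an average of points of the unit ball. Put
$g=h'-h$, and let $\E_\theta$ be the mean under the probability measure
proportional to $e^{h+\theta g}\nu$. The derivative of
$\mathsf M_\nu(h+\theta g)$ in $\theta$ is $\E_\theta[z(g-\E_\theta g)]$. Its norm
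is at most the standard deviation of $g$, hence at most $\|g\|_{L^\infty(\nu)}$.

(iii) Differentiating \eqref{eq:density} gives the first identity. For a test
function $\phi$,
\[
 \frac d{dt}\E\phi(X_t)=\E\langle\nabla\phi(X_t),X_1-X_0\rangle
 =\E\langle\nabla\phi(X_t),v^\nu(X_t,t)\rangle .
\]
This gives the second, since $p^\nu$ and $v^\nu$ are smooth.
\end{proof}

\section{Proofs for Neural Approximation}\label{app:approx}

\subsection{Proof of the main approximation theorem}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\bar H=H\vee1$ and $k=\lceil2\beta\rceil$.

\medskip\noindent\textbf{Step 1: Small cells.}
If $\beta\le1$, then $\|g^*(u)-g^*(u')\|\le dH\sqrt D\|u-u'\|_\infty^\beta$.

If $\beta>1$, we use the Landau--Kolmogorov bound
$|\partial_ig_l^*|\lesssim_\beta\bar H^{1/\beta}$. To prove it at a point $u$,
let $r=\bar H^{-1/\beta}/2\le1/2$. Choose the sign for which the segment
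$u\pm\theta re_i$, $\theta\in[0,1]$, lies in the cube. The function
$\theta\mapsto g_l^*(u\pm\theta re_i)$ is bounded by $1$, and it differs from its
Taylor polynomial at $0$ of degree $\lceil\beta\rceil-1$ by at most
$Hr^\beta\le1$. That polynomial is therefore bounded by $2$ on $[0,1]$. By
equivalence of norms, its linear coefficient $\pm r\partial_ig_l^*(u)$ is
$O_\beta(1)$, as claimed.

In both cases we can cut $[0,1]^d$ into $N\lesssim_{d,\beta}\eps^{-d}$ equal
cubes whose images under $g^*$ have diameter at most
\[
 \rho=H\sqrt D\,\eps^\beta\quad(\beta\le1),\qquad\qquad
 \rho=\sqrt D\,\bar H^{1/\beta}\eps\quad(\beta>1).
\]

\noindent\textbf{Step 2: The finite mixture.}
If $\beta\le1$, then \eqref{eq:scale} gives $\rho\le\sigma$, so
$\sigma(\rho/\sigma)^{2k}\le\rho^2/\sigma=DH^2\eps^{2\beta}/\sigma$. If $\beta>1$,
then \eqref{eq:scale} gives
\[
 \frac{\rho^2}{\sigma^2}=\frac{D\bar H^{1/\beta}\eps}{\sigma^2}\cdot\bar H^{1/\beta}\eps
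 \le\bar H^{1/\beta}\eps\le1,
\]
so $\sigma(\rho/\sigma)^{2k}\le(\bar H^{1/\beta}\eps)^{2\beta}=\bar H^2\eps^{2\beta}$.
Apply Proposition~\ref{prop:mixture} to the laws $\mu_i$ of $G$ given that $U$
lies in the $i$th cube. We obtain $\nu$ with at most
$M=N(D+1)^{k-1}\lesssim_{d,\beta}D^{k-1}\eps^{-d}$ atoms and
\[
 \cE(v^\nu)\le6\pi D\bar H^2\eps^{2\beta}/\sigma .
\]

\noindent\textbf{Step 3: The comparator.}
Take $f$ from Proposition~\ref{prop:net} with $\eta=\eps^\beta$ and
$R=1+\sqrt{2\log(2D/\eta^2)}$, and let $\bar v=v_f$. Then
$\Theta\lesssim_{d,\beta}\Lambda_\eps$, which gives the size bounds. After
padding, $L,W,S,B$ depend only on $(d,\beta,D,\sigma,\eps)$. Since $\clip$ is
$1$-Lipschitz,
$\Lip\bar v(\cdot,t)\le|a_t|+b_t(1+2t/q_t)\le\gamma_x(t)$.

Each coordinate of $X_t$ is a variable in $[-1,1]$ plus a centered Gaussian of
variance $q_t\le1$. Hence $\Pr(\|X_t\|_\infty>R)\le2De^{-(R-1)^2/2}=\eta^2$. The
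distance between $\clip(f)$ and $m_t^\nu$ is at most $\eta$ on $[-R,R]^D$ and at
most $3$ everywhere. Therefore
\[
 \cE(\bar v)\le2\cE(v^\nu)+2(\eta^2+9\eta^2)\int_0^1b_t^2\,dt
 \le2\cE(v^\nu)+10\pi\eps^{2\beta}/\sigma,
\]
which proves \eqref{eq:approx}.

Finally, \eqref{eq:coef} gives $|a_t|+b_t(1+\sigma^{-1})\lesssim\sigma^{-2}$ and
$b_tt/q_t\lesssim\sigma^{-3}$. The function
$b_tt/q_t=\frac12\frac d{dt}(t^2/q_t)$ has integral $1/(2\sigma^2)$. Both bounds
on $\gamma_x$ follow.
\end{proof}

\subsection{Reduction to a finite mixture}

\begin{proof}[Proof of Proposition~\ref{prop:mixture}]
\textbf{Step 1: Matching moments.}
There are at most $(D+1)^{k-1}-1$ nonconstant monomials of degree less than $k$
on $\R^D$. The $\mu_i$-mean of the vector of these monomials lies in the convex
hull of its values on the compact support of $\mu_i$. By Carath\'eodory's
theorem, some probability measure $\nu_i$ on at most $(D+1)^{k-1}$ points of that
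support has the same moments of degree less than $k$. Put
$\nu=N^{-1}\sum_i\nu_i$.

\medskip\noindent\textbf{Step 2: Relative entropy.}
Fix $i$ and $t$, and let $s=t^2/q_t$, so that $s\rho^2\le1$. Translating $\mu_i$
and $\nu_i$ by a common vector preserves both the equality of moments and
$\KL(p_t^{\mu_i}\|p_t^{\nu_i})$. We may thus assume that $\nu_i$ has mean zero.
Both measures then live on $\{\|z\|\le\rho\}$. Jensen's inequality in
\eqref{eq:density} gives $p_t^{\nu_i}\ge e^{-s\rho^2/2}\varphi_t\ge e^{-1/2}\varphi_t$.
Also
\[
 \int e^{h_{x,t}(z)+h_{x,t}(z')}\varphi_t(x)\,dx=e^{s\langle z,z'\rangle}.
\]
Writing $\alpha=\mu_i-\nu_i$ and using $\KL\le\chi^2$, we get
\begin{align*}
 \KL(p_t^{\mu_i}\|p_t^{\nu_i})
 &\le\sqrt e\int\frac{(p_t^{\mu_i}-p_t^{\nu_i})^2}{\varphi_t}
 =\sqrt e\iint e^{s\langle z,z'\rangle}\,d\alpha(z)\,d\alpha(z')\\
 &\le4\sqrt e\sum_{l\ge k}\frac{(s\rho^2)^l}{l!}\le12(s\rho^2)^k .
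\end{align*}
Here the terms $l<k$ of the exponential series integrate to zero, and $|\alpha|$
has mass at most $2$. By joint convexity of relative entropy and
$s\le\sigma^{-2}$,
\begin{equation}\label{eq:kl}
 K(t):=\KL(p_t^\mu\|p_t^\nu)\le12\sigma^2(\rho/\sigma)^{2k}\,\frac{t^2}{q_t}.
\end{equation}

\noindent\textbf{Step 3: Velocity error.}
For $0<t<1$, Lemma~\ref{lem:pop} gives
$\nabla\log(p_t^\mu/p_t^\nu)=\frac t{1-t}(v^\mu-v^\nu)$. The two continuity
equations and integration by parts in $x$ then give
\begin{align*}
 K'(t)&=\int\Bigl(\partial_tp_t^\mu\,\log\frac{p_t^\mu}{p_t^\nu}
 -\frac{p_t^\mu}{p_t^\nu}\,\partial_tp_t^\nu\Bigr)
 =\int p_t^\mu\Bigl\langle v^\mu-v^\nu,\nabla\log\frac{p_t^\mu}{p_t^\nu}\Bigr\rangle\\
 &=\frac t{1-t}\int p_t^\mu\|v^\mu-v^\nu\|^2 .
\end{align*}
These operations are justified by \eqref{eq:density}. Uniformly in $t$, the
density $p_t^\mu$ has Gaussian tails, while the velocities, the log-densities and
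their first derivatives grow at most quadratically in $x$. Now integrate by
parts in $t$. The boundary terms vanish because $K(t)=O(t^2)$ at $0$ and the
weight is zero at $1$. Thus
\[
 \cE(v^\nu)=\int_0^1\frac{1-t}tK'(t)\,dt=\int_0^1\frac{K(t)}{t^2}\,dt
 \le6\pi\sigma(\rho/\sigma)^{2k},
\]
by \eqref{eq:kl} and \eqref{eq:coef}.
\end{proof}

\subsection{Neural realization of the finite posterior mean}

A \emph{circuit} is a finite directed acyclic graph in which each node is an
input, a constant, or a gate $u+u'$, $uu'$ or $1/u$ applied to earlier nodes.
Its depth is the length of a longest path. It is \emph{$A$-bounded} on a box
$\Omega$ if, on $\Omega$, every inverted node is positive and every node has
absolute value at most $A$. Let $\|u\|_\Omega$ be the larger of $\sup_\Omega|u|$
and the Lipschitz constant of $u$ on $\Omega$ for the maximum norm.

\begin{lemma}[Emulation of circuits]\label{lem:circuit}
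Consider a circuit with $N$ nodes and depth $r\ge1$ that is $A$-bounded on
$\Omega$, where $A\ge2$. Let $\eta\in(0,1)$ and $T=r+\log(A/\eta)$. Any chosen
nodes can be approximated simultaneously, each within $\eta$ in
$\|\cdot\|_\Omega$, by the outputs of a ReLU network with
$L,\log B\lesssim T^{O(1)}$ and $W,S\lesssim NT^{O(1)}$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:circuit}.

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Write $\nu=\sum_{j\le M}w_j\delta_{z_j}$ and $h_j=h_{x,t}(z_j)$. On
$\Omega=[-R,R]^D\times[0,1]$ we have $|h_j|\le A_0:=4\sqrt DR/\sigma^2$.

\medskip\noindent\textbf{Step 1: A rational approximation.}
Let $Q=2^J$ be the least power of two with $Q\ge2A_0^2/\eta$, so that
$1\le J\lesssim\Theta$ and $|h_j|/Q\le1/2$. Put $\tilde h_j=Q\log(1+h_j/Q)$. Since
$|\log(1+u)-u|\le u^2$ for $|u|\le1/2$, on $\Omega$ we have
\[
 |\tilde h_j-h_j|\le\frac\eta2,\qquad
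 \|\nabla_x\tilde h_j\|=\frac{t\|z_j\|/q_t}{1+h_j/Q}\le\frac{2t}{q_t}.
\]
By Lemma~\ref{lem:pop}(ii), the function
\[
 F(x,t)=\mathsf M_\nu(\tilde h)=\frac{\sum_jw_j(1+h_j/Q)^Qz_j}{\sum_jw_j(1+h_j/Q)^Q}
\]
is within $\eta/2$ of $m_t^\nu(x)$ and is $(2t/q_t)$-Lipschitz in $x$ on $\Omega$.

\medskip\noindent\textbf{Step 2: Squaring and normalizing.}
Define
\[
 y_j^{(0)}=w_j^{1/Q}(1+h_j/Q),\qquad
 y_j^{(i+1)}=\frac{(y_j^{(i)})^2}{\sum_l(y_l^{(i)})^2}\quad(0\le i<J).
\]
For $i\ge1$, $y^{(i)}$ is the probability vector proportional to
$((y_j^{(0)})^{2^i})_j$. Hence $F=\sum_jy_j^{(J)}z_j$ exactly. The first
denominator lies in $[1/4,9M/4]$, because $w_j\le w_j^{2/Q}\le1$. Each later one
is the sum of squares of a probability vector, so it lies in $[1/M,1]$. The only
other quantity inverted is $q_t\ge\sigma^2/2$, inside $h_j$. Evaluate all sums by
balanced binary trees. Then $F$ is computed by a circuit with $O(M(D+J))$ nodes
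and depth $O(\log(2D)+J\log(2M))=O(\Theta^2)$, which is $O(M+A_0)$-bounded on
$\Omega$.

\medskip\noindent\textbf{Step 3: The network.}
Apply Lemma~\ref{lem:circuit} with accuracy $\eta/(2\sqrt D)$. This gives a
network $\tilde F$ of the stated size such that, on $\Omega$ and in Euclidean
norms, $\tilde F-F$ is bounded by $\eta/2$ and is $1$-Lipschitz. Put
$f(x,t)=\tilde F(\Pi x,t)$, where $(\Pi x)_l=(x_l+R)_+-(x_l-R)_+-R$. The map $\Pi$
is the projection onto $[-R,R]^D$. It fixes that cube and is $1$-Lipschitz on
$\R^D$, which gives both conclusions.
\end{proof}

\subsection{Emulation of circuits}\label{app:circuit}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
\textbf{Step 1: Propagation of errors.}
Regard a sum or product gate $\phi$ as a function on $I=[-2A,2A]^2$, and a
reciprocal gate as a function on $I=[1/(2A),2A]$. The exact arguments lie in
$[-A,A]^2$ and $[1/A,A]$, respectively. On $I$, the first and second derivatives
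of $\phi$ are bounded by $\kappa=16A^3$, as multilinear forms for the maximum
norm. In particular, every node is $\kappa^r$-Lipschitz on $\Omega$.

Replace each gate $\phi$ by some $\tilde\phi$ with $\|\tilde\phi-\phi\|_I\le\tau$.
Let $e_i$ be the largest resulting error in $\|\cdot\|_\Omega$ among the nodes of
depth at most $i$, so $e_0=0$. Suppose $e_i\le1/(2A)$, and consider a gate of
depth $i+1$ with exact argument $u$. Its perturbed argument $\tilde u$ stays in
$I$ and is $2\kappa^r$-Lipschitz. From
\[
 \tilde\phi(\tilde u)-\phi(u)=(\tilde\phi-\phi)(\tilde u)
 +\Bigl(\int_0^1\nabla\phi\bigl(u+\theta(\tilde u-u)\bigr)\,d\theta\Bigr)\cdot(\tilde u-u)
\]
and the product rule for Lipschitz constants,
\[
 e_{i+1}\le2\kappa^r\tau+(\kappa+2\kappa^{r+1})e_i\le3\kappa^{r+1}(e_i+\tau).
\]
Choose $\tau=(4\kappa^{r+1})^{-r}\eta/(2A)$, so that $\log(1/\tau)\lesssim T^3$. By
induction, $e_i+\tau\le(4\kappa^{r+1})^i\tau\le\eta/(2A)$ for all $i\le r$.

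It therefore suffices to realize each gate within $\tau$ by a network whose
depth, sparsity and $\log B$ are $\lesssim T^{O(1)}$. Running gates of equal
depth in parallel and carrying all nodes forward then gives the stated size.

\medskip\noindent\textbf{Step 2: Sums and products.}
Sums are realized exactly. Let $\chi(u)=2u_+-4(u-\frac12)_+$. By
\citet[proof of Proposition~2]{yarotsky}, the function
$\mathrm{sq}(u)=u-\sum_{i=1}^m4^{-i}\chi^{\circ i}(u)$ is the piecewise linear
interpolant of $u^2$ on $[0,1]$ at the multiples of $2^{-m}$. Its values and
slopes thus differ from those of $u^2$ by at most $2^{-m}$. The formula shows
that it is a network with $O(m)$ layers and $O(m)$ bounded parameters. It follows
that
\[
 4A^2\Bigl[\mathrm{sq}\Bigl(\frac{|u+u'|}{4A}\Bigr)
 -\mathrm{sq}\Bigl(\frac{|u-u'|}{4A}\Bigr)\Bigr]
\]
is within $8A^22^{-m}$ of $uu'$ in $\|\cdot\|_I$. This is at most $\tau$ for some
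$m\lesssim T^3$. The lemma is now proved for circuits without reciprocals.

\medskip\noindent\textbf{Step 3: Reciprocals.}
For $u\in I=[1/(2A),2A]$, put $y=1-u/(2A)\in[0,1-1/(4A^2)]$. Then
\[
 \frac1{2A}\prod_{i=0}^{m-1}\bigl(1+y^{2^i}\bigr)=\frac1u-\frac{y^{2^m}}u,\qquad
 \Bigl\|\frac{y^{2^m}}u\Bigr\|_I\le(4A^2+2^m)\,e^{-(2^m-1)/(4A^2)} .
\]
The last bound is at most $\tau/2$ for some $m\lesssim T^3$. The product is
computed by a circuit without reciprocals that has $O(m)$ nodes and is
$4A^2$-bounded on $I$. The case already proved realizes it within $\tau/2$ by a
network of the required size.
\end{proof}

\section{Proofs for Generalization}\label{app:gen}

\subsection{Proof of the finite-sample theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:oracle} with the field $\bar v$ of
Theorem~\ref{thm:approx}. Since $\log n\lesssim_{d,\beta}\Lambda_\eps$,
\[
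 SL\log(LWBn/\delta)\lesssim_{d,\beta}
 D^{\lceil2\beta\rceil}\eps^{-d}\bigl(\Lambda_\eps+\log(1/\delta)\bigr)^{3c}.
\]
Together with \eqref{eq:approx} and
$\eps^{-d}/n=\eps^{2\beta}=n^{-2\beta/(2\beta+d)}$, this gives \eqref{eq:main}.
Then \eqref{eq:haoji} follows from $D\vee\Lambda_\eps\le\Gamma_\eps$.
\end{proof}

The same argument covers larger architectures. If a class contains a field
satisfying \eqref{eq:approx}, and $L,\log B\lesssim_{d,\beta}\Gamma_\eps^{c'}$ and
$W,S\lesssim_{d,\beta}D^2\eps^{-d}\Gamma_\eps^{c'}$ for some $c'=c'(d,\beta)\ge1$,
then \eqref{eq:haoji} holds for that class with $c_{\rm arch}=3c'$.

\subsection{Exponential moments}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
By Lemma~\ref{lem:pop}(i), the regression noise is
\[
 \omega_t:=X_1-X_0-v^*(X_t,t)=b_t\bigl(G-\E[G\mid X_t]\bigr)+\zeta_t .
\]
Hoeffding's lemma states that $\E e^{Y-\E Y}\le e^{a^2/2}$ whenever $|Y|\le a$.
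Apply it to $Y=b_t\langle\theta,G\rangle$ conditionally on $X_t$, and use the
independence of $\zeta_t$ and \eqref{eq:coef}. For every $\theta\in\R^D$,
\begin{equation}\label{eq:subg}
 \E\bigl[e^{\langle\theta,\omega_t\rangle}\mid X_t\bigr]
 \le e^{(b_t^2+\sigma^2/q_t)\|\theta\|^2/2}\le e^{2\|\theta\|^2/\sigma^2}.
\end{equation}
Let $\psi_t=(v-v^*)(X_t,t)$. Expanding the square gives
\[
 \Delta_v(X_1)=\int_0^1\E\bigl[\|\psi_t\|^2-2\langle\psi_t,\omega_t\rangle\bigm|X_1\bigr]\,dt .
\]
Since $\E[\omega_t\mid X_t]=0$, we get $P\Delta_v=\cE(v)$. Next apply Jensen's
inequality, and then \eqref{eq:subg} with $\theta=\mp2\lambda\psi_t$. As
$8\lambda^2/\sigma^2=\lambda/4$,
\[
 Pe^{\pm\lambda\Delta_v}
 \le\int_0^1\E\,e^{\pm\lambda(\|\psi_t\|^2-2\langle\psi_t,\omega_t\rangle)}\,dt
 \le\int_0^1\E\,e^{(\pm1+1/4)\lambda\|\psi_t\|^2}\,dt .
\]
The terms $a_tx$ cancel in $\psi_t$, so $\|\psi_t\|\le3b_t$ and
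$\lambda\|\psi_t\|^2\le9/16$. For $0\le y\le9/16$ we have $e^{-3y/4}\le1-y/2$ and
$e^{5y/4}\le1+2y$; by convexity it is enough to check the endpoints. Hence
$Pe^{-\lambda\Delta_v}\le1-\lambda\cE(v)/2$ and
$Pe^{\lambda\Delta_v}\le1+2\lambda\cE(v)$. Finish with $1+y\le e^y$.
\end{proof}

\subsection{Rounding and the oracle inequality}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
\textbf{Step 1: Rounding.}
Put $\kappa=B(W+1)$, $\tau=\delta/(nD)$ and $h=\tau/(\sqrt DL\kappa^L)$. For
$f\in\NN(L,W,S,B)$, obtain $f'$ by rounding every parameter toward zero to a
multiple of $h$. At an input $(x,t)$, the entries of layer $l$ of either network
are bounded by $\kappa^l(1+\|x\|)$. So the largest difference $e_l$ between the
two networks at that layer satisfies $e_0=0$ and
$e_l\le\kappa e_{l-1}+h\kappa^l(1+\|x\|)$. Consequently
\begin{equation}\label{eq:round}
 \|f(x,t)-f'(x,t)\|\le\tau(1+\|x\|)\qquad\text{on }\R^D\times[0,1].
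\end{equation}
A rounded network is specified by the positions and values of $S$ parameters.
Since $W\ge D+1$, the set $\mathcal F$ of rounded networks satisfies
\[
 \log|\mathcal F|\le S\log\bigl[LW(W+1)(2B/h+1)\bigr]\lesssim SL\log(LWBn/\delta).
\]
Let $Y=\sigma^{-1}(1+\|X_0\|+\|X_1\|)$. By \eqref{eq:coef}, the residuals
$X_1-X_0-v(X_t,t)$ of $v=v_f$ and $v=v_{f'}$ have norm $O(Y)$. By
\eqref{eq:round}, they differ by $O(\tau Y)$. Thus
\[
 |\Delta_{v_f}(x_1)-\Delta_{v_{f'}}(x_1)|\lesssim\tau\sigma^{-2}(D+\|x_1\|^2).
\]
We have $P(D+\|x_1\|^2)\le3D$. By Markov's inequality,
$P_n(D+\|x_1\|^2)\le9D/\delta$ with probability at least $1-\delta/3$. On that
event, for all $f$,
\begin{equation}\label{eq:close}
 (P+P_n)\,|\Delta_{v_f}-\Delta_{v_{f'}}|\lesssim\frac1{\sigma^2n}.
\end{equation}

\noindent\textbf{Step 2: Union bound.}
Let $r=\log(3|\mathcal F|/\delta)/(\lambda n)$. By Lemma~\ref{lem:mgf} and
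Chernoff's bound, each of the inequalities
\[
 P_n\Delta_{v_g}\ge\tfrac12\cE(v_g)-r\quad(g\in\mathcal F),\qquad\qquad
 P_n\Delta_{\bar v}\le2\cE(\bar v)+r
\]
fails with probability at most $e^{-\lambda nr}=\delta/(3|\mathcal F|)$. The lemma
applies to $v_g$ whether or not $v_g$ obeys the Lipschitz constraint. So, with
probability at least $1-\delta$, all these inequalities and \eqref{eq:close}
hold. On this event write $\widehat v=v_f$. Since $1/(\sigma^2n)\le r$ and
$P_n\Delta_{\widehat v}\le P_n\Delta_{\bar v}$,
\[
 \cE(\widehat v)\le\cE(v_{f'})+O(r)\le2P_n\Delta_{v_{f'}}+O(r)
 \le2P_n\Delta_{\widehat v}+O(r)\le4\cE(\bar v)+O(r).
\]
The bound on $\log|\mathcal F|$ completes the proof.
\end{proof}

\end{document}
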